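# Nonparametric Bayesian Classification with Random Half-Spaces: the Exact Tail Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Coram's prior for binary regression cuts the unit interval at random points and gives each piece an independent uniform success probability. He proved it consistent at every regression function when the number of pieces has full support and tail at most $\exp(-\beta j\log j)$, and he suggested cutting by random half-spaces in higher dimensions. That extension is studied here for uniform covariates on $[0,1]^d$, $d\ge2$, and uniformly distributed hyperplanes. When the number of hyperplanes has infinite support, $L^1$ consistency at every regression function is shown to hold if and only if its tail is at most $\exp(-\beta j^d)$ for some $\beta>0$. Geometric and Poisson priors therefore fail. For these priors, and $\alpha\in(0,1)$ other than $1/2$, consistency at all $\alpha$-Hölder functions with values in $(0,1)$ holds exactly when $d=2$ and $\alpha>1/2$. For $d\ge5$ they fail almost surely at an explicit piecewise linear function. The counterexamples equal $1/2$ on part of the cube, and they concern the posterior distribution rather than its mean.

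# 1. Introduction

In binary regression one observes independent pairs $(X_i,Y_i)$, where $Y_i$ is the toss of a coin whose success probability $f_0(X_i)$ depends on the covariate. Throughout this paper the covariates are uniform on $\Omega=[0,1]^d$, with $d\ge 2$, and $f_0:\Omega\to[0,1]$ is measurable. A prior $\pi$ on regression functions yields a posterior $\pi_n$ after $n$ observations.

The posterior is *consistent* at $f_0$ if $\pi_n(\|f-f_0\|_1<\epsilon)\to1$ almost surely for every $\epsilon>0$. It *escapes* from $f_0$ if, for some $\epsilon>0$,
$$\liminf_{n\to\infty}\ E\,\pi_n(\|f-f_0\|_1<\epsilon)=0 .$$
Escape rules out even consistency in probability.

In one dimension, Coram [2] proved consistency for a random step function prior under a Poisson-type tail condition, and asked whether the condition is needed. Coram and Lalley [3] showed that it is essentially superfluous. We show that for the half-space version of the same prior, a much stronger condition is necessary.

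## 1.1 An Example

Consider
$$f_0(x)=\tfrac12+\tfrac12\bigl(\max(x_1,x_2)-\tfrac12\bigr)_+\,\mathbf 1\{x_1+x_2<1\}.\tag{1}$$
This function has two linear ramps on a background of fair coins. A good step approximation uses about $n^{1/3}$ parallel cuts on each ramp. If cuts extend across the whole cube, the two families cross in the quadrant $x_1,x_2>1/2$. They create $n^{2/3}$ useless cells there, and the marginal likelihood pays for each one.

There is a cheaper option. A cell holding a single observation predicts it with probability $1/2$, which is correct on the background. About $n^{2/(d+1)}$ further cuts isolate nearly all the background observations. For $d\ge5$ this costs no more than fitting the ramps, up to logarithms. A function drawn from the posterior then consists of independent uniform values on a region where the truth is constant.

## 1.2 A Prior Built from Half-Spaces

Write a hyperplane as $\{x:\langle\omega,x\rangle=t\}$ with $|\omega|=1$. Let $\Lambda$ be the uniform distribution on the pairs $(\omega,t)$ whose hyperplane meets $\Omega$. To draw $f$ from $\pi$:

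1. Draw $K$ from a *hierarchy prior* $\kappa$ on the nonnegative integers.
2. Draw an *arrangement* $\mathcal A$ of $K$ independent hyperplanes from $\Lambda$. Its *cells* are the classes of points of $\Omega$ that share the $K$ indicators $\mathbf 1\{\langle\omega,x\rangle\le t\}$. Cells are convex, and there are at most $(K+1)^d$ of them.
3. Give $f$ an independent $U(0,1)$ value on each cell.

For $d=1$ this recipe gives the prior of [2]. For $d\ge2$ it is the half-space extension proposed in Chapter 7 of [2], with a particular choice of law for the half-spaces.

Call $\kappa$ *standard* if $e^{-Bk\log k}\le\kappa(k)\le e^{-ck}$ for some $B,c>0$ and all large $k$. Geometric and Poisson distributions are standard.

## 1.3 Results

Suppose $\kappa$ has infinite support. Theorem 3 shows that the posterior is consistent at every $f_0$ if and only if
$$\kappa([j,\infty))\le\exp(-\beta j^d)\quad\text{for some }\beta>0\text{ and all large }j.\tag{T}$$
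When (T) fails, the posterior escapes from a generic continuous function among those equal to $1/2$ on the quadrant $x_1,x_2\ge1/2$.

For standard $\kappa$, Theorem 2 determines how much Hölder smoothness repairs the failure. In the plane the threshold exponent is $1/2$, for functions with values in $(0,1)$. For $d\ge3$ no exponent below $1$ is enough. Theorem 1 shows that for standard $\kappa$ and $d\ge5$, the posterior mass of a neighborhood of (1) tends to zero almost surely.

## 1.4 Outline

Section 2 reviews earlier work. Section 3 bounds the posterior in terms of a deterministic cost of an arrangement. Section 4 constructs examples in which every cheap arrangement overfits. Section 5 proves the two thresholds, and Section 6 discusses their scope.

# 2. Literature

## 2.1 Theoretical Results

Schwartz [13] derived consistency from prior mass on Kullback–Leibler neighborhoods together with the existence of tests. Barron, Schervish and Wasserman [1] gave entropy conditions, and a specially built prior showing that the mass condition alone does not give $L^1$ consistency. Freedman [6] had already shown that inconsistency can be generic in the sense of category.

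Diaconis and Freedman [5] studied binary regression with dyadic partitions. Their posterior is consistent except possibly at $f_0\equiv1/2$, where a slowly decaying hierarchy prior can favor partitions that isolate the observations. Their observation that isolation costs no likelihood for fair coins is our starting point.

Coram [2] applied [1] to random split points. He obtained consistency at every measurable $f_0$ when $\kappa$ has full support and tail at most $\exp(-\beta j\log j)$. Coram and Lalley [3] obtained consistency in probability for every $\kappa$ with infinite support and every $f_0\not\equiv1/2$. They mention higher dimensions as a possible extension of their approach.

## 2.2 Related Work on Partitions

Ročková and van der Pas [11] prove contraction rates for Bayesian trees, and Ge et al. [7] construct tree priors with oblique cuts. In a tree each cut divides one cell, so the unwanted crossings of Section 1.1 do not arise.

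Three geometric ideas are borrowed. Har-Peled and Jones [8] showed that $n^{2/(d+1)}$ hyperplanes are, up to logarithms, necessary and sufficient to separate $n$ random points. Lemma 5 is a version of their upper bound confined to a slab. The second moment estimate for tubes in Section 4.3 follows Córdoba's argument for the Kakeya problem [4]. The configuration of points and lines used there is that of Hunter, Pohoata, Verstraete and Zhang [9], built on Ruzsa's sets without square differences [12]. We prove the properties that are needed.

## 2.3 The Contributions of this Paper

The sufficiency of (T) is a routine sieve argument in the manner of [1, 2]. The new results are its necessity, the smoothness threshold and example (1). In [5], failure requires pure noise and a permissive hierarchy prior. Here a signal in one region forces overfitting in another, and it does so even under tails far lighter than Poisson.

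# 3. Bounding the Posterior

## 3.1 Notation

Write $|C|$ for volume, $\bar f_C$ for the mean of $f_0$ on $C$, and $\tilde f(x,y)=f(x)^y(1-f(x))^{1-y}$. The positive constants $c$ and $B$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$. In this section they depend on $f_0$ only through the bound $b$ of Lemma 1.

Suppose cell $C$ holds $N_C$ observations, of which $N_C^1$ are successes and $N_C^0$ are failures. Integrating out the cell values gives
$$\pi_n(\mathcal E)=\frac1{D_n}\int_{\mathcal E}Z\,d\pi,\qquad 
Z(\mathcal A)=\frac{\prod_C N_C^1!\,N_C^0!/(N_C+1)!}{\prod_{i\le n}\tilde f_0(X_i,Y_i)},\qquad D_n=\int Z\,d\pi ,$$
for any set $\mathcal E$ of arrangements. Note that $EZ(\mathcal A)\le1$.

Define the *cost* of a cell by
$$\gamma(C)=\min\Bigl\{1+n\int_C(f_0-\bar f_C)^2,\ \ (n|C|)^2+n\int_C(f_0-\tfrac12)^2\Bigr\}.$$
The cell is *fitted* if the first term attains the minimum, and *abandoned* otherwise. Let $g_{\mathcal A}$ equal $\bar f_C$ on each fitted cell and $1/2$ elsewhere. The cost of $\mathcal A$ is
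$$\Gamma=\sum_C\gamma(C)=J+V+n\|f_0-g_{\mathcal A}\|_2^2,\tag{2}$$
where $J$ is the number of fitted cells and $V$ is the sum of $(n|C|)^2$ over abandoned cells.

Fix an $n^{-3}$-net of $O(n^{3d})$ hyperplane parameters. Let $\mathcal A^*$ be obtained by rounding each hyperplane of $\mathcal A$ to the net. The *margin* of a net hyperplane consists of the points of $\Omega$ within $(1+\sqrt d)n^{-3}$ of it, and has volume $O(n^{-3})$. Outside the margins of $\mathcal A^*$, the two arrangements give each point the same indicators.

## 3.2 The Posterior Prefers Cheap Arrangements

The first lemma bounds the denominator by means of any one arrangement.

**Lemma 1.** *Let $b\le f_0\le1-b$ with $b>0$. Let $\mathcal A_0$ be a nonrandom arrangement of at most $k$ hyperplanes, where $1\le k\le n$ and $\kappa(k)>0$. Put*
$$T=\log(1/\kappa(k))+(k+J(\mathcal A_0))\log n+\Gamma(\mathcal A_0).$$
*Then $D_n\ge e^{-BT}$ with probability $1-O(n^{-2})$.*

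*Proof.* The factor $N^1!N^0!/(N+1)!$ is at least $s^{N^1}(1-s)^{N^0}/(N+1)$ for every $s\in[0,1]$, and equals $2^{-N}$ when $N\le1$. Writing $g=g_{\mathcal A_0}$, we get $1/Z(\mathcal A_0)\le(n+1)^JUW$, where
$$U=\prod_{C\text{ abandoned}}\bigl(1+N_C\mathbf 1\{N_C\ge2\}\bigr),\qquad W=\prod_{i\le n}\frac{\tilde f_0(X_i,Y_i)}{\tilde g(X_i,Y_i)} .$$
Direct calculation gives
$$EW=\Bigl(1+\int\frac{(f_0-g)^2}{g(1-g)}\Bigr)^n\le e^{2\Gamma/b}.$$

To bound $EU$, replace $n$ by a Poisson sample size of mean $n$. This size is at least $n$ with probability at least $1/2$, and $U$ can only increase as observations are added. The counts become independent, and a Poisson($\lambda$) count has $E[N\mathbf 1\{N\ge2\}]\le\lambda^2$. Hence $EU\le2e^V$. Markov's inequality now gives $Z(\mathcal A_0)\ge e^{-BT}$ with probability $1-O(n^{-2})$.

Pad $\mathcal A_0$ to $k$ hyperplanes with copies of $\{x_1=0\}$. With probability $1-O(n^{-2})$, no covariate lies within $(1+\sqrt d)n^{-4}$ of any of them. Perturbing each parameter by at most $n^{-4}$ then leaves $Z$ unchanged. These perturbations have prior probability at least $\kappa(k)(cn^{-4d})^k$. ∎

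The second lemma is an upper bound that holds for all arrangements at once.

**Lemma 2.** *With probability $1-O(n^{-2})$, every arrangement with $K\le n$ satisfies*
$$\log Z\le B(K+1)\log n-c\,\Gamma .$$

*Proof.* First fix $\mathcal A$. Then $E\sqrt Z$ is the Hellinger affinity between the true law of the sample and its predictive law given $\mathcal A$. Discarding information can only increase an affinity. A Poisson($n$) variable is at most $n$ with probability at least $1/2$, so $E\sqrt Z$ is at most twice the affinity for a Poisson sample size. Both laws then factor over cells, so $E\sqrt Z\le2\prod_Ca_C$, where $a_C$ is the affinity within $C$. Put $\lambda=n|C|$. We bound $a_C$ in three ways.

(i) When $N_C\ge2$, retain only two labels. Under the truth they are independent Bernoulli($\bar f_C$). Under the predictive law their four values have probabilities $\frac13,\frac16,\frac16,\frac13$. The affinity of these distributions is at most $3^{-1/2}+6^{-1/2}<1$. Thus $a_C\le\exp(-c\min(1,\lambda)^2)$.

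(ii) When $N_C\ge1$, retain one observation. We have $\sqrt{s/2}+\sqrt{(1-s)/2}\le1-\frac12(s-\frac12)^2$. For $\lambda\le1$ also $P(N_C\ge1)\ge\lambda/2$, and so $a_C\le\exp(-\frac n4\int_C(f_0-\frac12)^2)$.

(iii) Put $h=f_0-\bar f_C$, $v=n\int_Ch^2$ and $S=\frac14\sum_{X_i\in C}h(X_i)Y_i$. Use $e^x\le1+x+x^2$ for $|x|\le1$. Under a constant success probability $s$, and under the truth, respectively,
$$\log E_se^S=ns\int_C(e^{h/4}-1)\le\frac v{16},\qquad \log Ee^{-S}=n\int_Cf_0\,(e^{-h/4}-1)\le-\frac{3v}{16}.$$
Averaging over $s$ and applying Cauchy–Schwarz gives $a_C\le e^{-v/16}$.

Combine (i) with (ii) if $\lambda\le1$, and with (iii) otherwise. This gives $E\sqrt Z\le2e^{-c\Gamma}$. There are $n^{O(K)}$ net arrangements of size $K$, so Markov's inequality and a union bound prove the lemma for net arrangements.

It remains to undo the rounding. The probability that some margin contains $2d$ covariates is $O(n^{3d}(n^{-2})^{2d})=O(n^{-2})$. Deleting an observation multiplies the numerator of $Z$ by a factor in $[1,n+1]$. By deleting the observations in the margins we find that, outside this event, $Z(\mathcal A)\le(n+1)^{2dK}Z(\mathcal A^*)$.

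Finally, $\gamma$ is unchanged if $(n|C|)^2$ is replaced by $\min(1,n|C|)^2$. Since $\bar f_C$ minimizes $\int_C(f_0-s)^2$, it follows that $|\gamma(C)-\gamma(C')|\le3n|C\triangle C'|$. Matching cells by their indicators gives $|\Gamma(\mathcal A)-\Gamma(\mathcal A^*)|=O(1)$. ∎

**Lemma 3.** *(a) In the setting of Lemma 1 there is a constant $B_0$ with the following property. Let $\mathcal E$ be a nonrandom set with $\pi(\mathcal E)\le e^{-B_0T}$, and let $1\le k^*\le n$. Then, with probability $1-O(n^{-2})$,*
$$\pi_n(\mathcal E)\le1/n\qquad\text{and}\qquad\pi_n\bigl(K\le k^*,\ \Gamma>B_0(T+k^*\log n)\bigr)\le1/n .$$

*(b) Let $\kappa$ be standard and $0<\tau<1$. Let $f_0$, which may depend on $n$, take values in $[b,1-b]$ for a fixed $b>0$. Suppose there are arrangements with $K+\Gamma\le n^{\tau+o(1)}$. Then for some nonrandom $G=n^{\tau+o(1)}$, we have $\pi_n(K+\Gamma>G)\le2/n$ with probability $1-O(n^{-2})$.*

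*Proof.* By Markov's inequality, $\int_{\mathcal E}Z\,d\pi\le n^2\pi(\mathcal E)$ with probability at least $1-n^{-2}$. Part (a) follows from Lemmas 1 and 2, since $T\ge\log n$. In (b) we may take $T=n^{\tau+o(1)}$. Apply (a) with $\mathcal E=\{K>k^*\}$ and $k^*$ a large multiple of $T$. ∎

## 3.3 Shattered Arrangements

For $0<\eta\le1/2$, call an arrangement *$\eta$-shattered* if its cells of volume at most $\eta/(2n)$ have total volume at least $\eta$.

**Lemma 4.** *(a) If $\mathcal A$ is $\eta$-shattered, then for any data and any $f_0$,*
$$\pi_n\bigl(\|f-f_0\|_1<\eta/16\mid\mathcal A\bigr)\le128/(\eta n).$$

*(b) If the abandoned cells have total volume at least $2\eta$ and $\Gamma\le\eta^2n/2$, then $\mathcal A$ is $\eta$-shattered.*

*(c) There is $B_\eta$ such that $\pi(\text{not }\eta\text{-shattered}\mid K=k)\le e^{-ck}$ whenever $k\ge B_\eta n^{1/d}$.*

*Proof.* (a) At most $n$ of the small cells contain data, so the empty ones have total volume at least $\eta/2$. Their values remain independent and uniform under the posterior. The integral of $|f-f_0|$ over them has mean at least $\eta/8$ and variance at most $\eta/(2n)$. Apply Chebyshev's inequality.

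(b) The abandoned cells larger than $\eta/(2n)$ have total volume at most $2V/(\eta n)\le\eta$.

(c) Put $\ell=L/k$. Call $x$ *enclosed* if the box $x+[-\ell,\ell]^d$ lies in $\Omega$ and each of its faces is strictly separated from $x$ by some hyperplane. The cell of such a point lies in the box, by convexity.

By translation and scaling, one hyperplane separates a given face from $x$ with probability $c\ell$. So the volume $\Phi$ of enclosed points has mean at least $(1-2\ell)^d(1-2de^{-cL})$. This exceeds $3/4$ for a suitable constant $L$ and all large $k$. Changing one hyperplane affects only points within $\sqrt d\,\ell$ of its old or new position, so it changes $\Phi$ by at most $a=O(1/k)$. The bounded differences inequality [10], $P(\Phi\le E\Phi-t)\le\exp(-2t^2/(ka^2))$, gives $P(\Phi<1/2)\le e^{-ck}$. Finally, $(2\ell)^d\le\eta/(2n)$ when $B_\eta$ is large. ∎

# 4. Examples

Each example is treated in two steps. We exhibit one cheap arrangement, and then show that all comparably cheap arrangements are shattered.

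## 4.1 Geometric Lemmas

The first lemma shatters a slab without cutting the rest of the cube.

**Lemma 5.** *Let $S$ be the closed region between two parallel hyperplanes. There are $O(n^{2/(d+1)}\log n)$ hyperplanes, each meeting $\Omega$ only inside $S$, such that $S\cap\Omega$ is a union of cells, up to a null set, and*
$$\sum_{C\subset S}(n|C|)^2=O(n^{2/(d+1)}).$$
*The constants depend only on $d$. The bound on the sum persists when more hyperplanes are added.*

*Proof.* We may assume that $S$ has width $2h\le\sqrt d$. Choose orthonormal coordinates $(z,t)$ with $S=\{0\le t\le2h\}$ and $|z|\le\sqrt d$ on $\Omega$. By symmetry it is enough to treat $t\le h$. Cut along $t=0$ and along the boundaries of the layers $w\le t\le2w$, for $w=h/2,h/4,\dots$, stopping once $w<1/n$. The part left over has volume $O(1/n)$ and contributes $O(1)$.

For each layer take $q=\lceil n^{2/(d+1)}\rceil$ independent hyperplanes $t=a_0+\langle a,z\rangle$. Here $a_0$ is uniform on $[w/2,5w/2]$, and $a$ is independent and uniform in the ball of radius $w/(2\sqrt d)$. Within $\Omega$ these hyperplanes satisfy $0\le t\le3w\le2h$.

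Each separates two given points of the layer with probability
$$\frac{E|\Delta t-\langle a,\Delta z\rangle|}{2w}\ge c\Bigl(\frac{|\Delta t|}w+|\Delta z|\Bigr).$$
The sum of $|C|^2$ over the layer is the measure of the unseparated pairs. Its expectation is therefore $O(w^2q^{-d})$. Sum over $w$, choose a realization no larger than the mean, and discard hyperplanes that miss $\Omega$. Further subdivision can only reduce a sum of squared volumes. ∎

Our examples depend only on $(x_1,x_2)$, so the second step is a planar problem. A *$G$-fit* consists of an arrangement of lines in the unit square, at most $G$ of its cells, called fitted, and a function $g$. We require that $g$ be constant on each fitted cell, equal $1/2$ elsewhere, and satisfy $\int(f_0-g)^2\le2G/n$.

**Lemma 6.** *In the setting of Lemma 3(b), let $f_0$ depend only on $(x_1,x_2)$, and fix $\eta>0$. Suppose that whenever $G=n^{\tau+o(1)}$ and $n$ is large, the fitted cells of every $G$-fit leave area at least $4\eta$ uncovered. Then $\pi_n(\eta\text{-shattered})\ge1-2/n$ with probability $1-O(n^{-2})$.*

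*Proof.* Let $\Gamma(\mathcal A)\le G$, and slice $\mathcal A$ and $g_{\mathcal A}$ by fixing $x_3,\dots,x_d$. By (2) and Markov's inequality, the slices that are $G$-fits have measure at least $1/2$. So the abandoned cells have volume at least $2\eta$. Apply Lemmas 4(b) and 3(b). ∎

Next we show that a fit must contain lines that follow the level sets of $f_0$.

**Lemma 7.** *Let $(u,v)$ be area-preserving affine coordinates, and let $P=I\times I'$ be a rectangle in these coordinates that lies in the unit square. Suppose that $f_0=h(u)$ almost everywhere on $P$, that $|h-\frac12|\ge\delta$ on $I$, and that*
$$\min_s\int_{I_0}(h-s)^2\ge\delta^2|I_0|\quad\text{for every interval }I_0\subset I\text{ with }|I_0|\ge\ell/3 .$$
*Given a $G$-fit and $\theta>0$, call $(u_0,v_0)\in P$ good if one of its lines has the form $u=u_1+m(v-v_0)$, with $|u_1-u_0|\le\ell$ and $|m|\le\theta$. The points of $P$ that are not good have area at most*
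$$\frac{18G}{n\delta^2}+\frac{2G\ell^2}\theta+\ell|I'| .$$

*Proof.* Let $C$ be fitted, and suppose that the projection of $C\cap P$ on the $u$-axis has length $w>\ell$. The length of the chord at $u$ is concave in $u$. On the middle third of the projection it is therefore at least $|C\cap P|/(3w)$. Hence $\int_{C\cap P}(f_0-g)^2\ge\delta^2|C\cap P|/9$. Outside the fitted cells, $(f_0-g)^2\ge\delta^2$ on $P$. The first term accounts for all these points.

Each remaining $C\cap P$ is a convex polygon of $u$-width at most $\ell$. Its largest $u$-coordinate is a concave function of $v$, with total variation at most $2\ell$. The slope of this function exceeds $\theta$ in absolute value on a set of $v$ of measure at most $2\ell/\theta$. This accounts for area $2\ell^2/\theta$ per cell. For almost every other $v$, the boundary point lies on a line that makes the whole chord good, or on the side $u=\max I$ of $P$. The last case accounts for the third term. ∎

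Finally, a single cell contains few points near crossings.

**Lemma 8.** *Let two directions make an angle $\varphi\in(0,\pi/2]$, and let $\theta\le\varphi/8$. In a line arrangement, let $\Sigma$ consist of the points that, for each of the two directions, lie within $\ell$ of a line making angle at most $\theta$ with that direction. Then $|\Sigma\cap C|\le144\,\ell^2/\varphi^2$ for every cell $C$.*

*Proof.* Let $\nu_1,\nu_2$ be unit normals to the two directions. For $z\in\Sigma\cap C$ and $i=1,2$, the cell lies in a half-plane $\{y:\langle y-z,\nu\rangle\le\ell\}$ with $\nu$ within $\theta$ of $\nu_i$ or of $-\nu_i$. Sort the points into four classes by the two signs.

If $z,z'$ are in the same class, then $|\langle z-z',\nu_i\rangle|\le\ell+\theta|z-z'|$ for both $i$. For some $i$ the left side is at least $|z-z'|\sin(\varphi/2)\ge|z-z'|\varphi/\pi$. So each class has diameter at most $6\ell/\varphi$. ∎

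## 4.2 The Two Ramps

**Theorem 1.** *Let $d\ge5$, let $\kappa$ be standard, and let $f_0$ be given by (1). For some $\epsilon>0$,*
$$\pi_n(\|f-f_0\|_1<\epsilon)\to0\quad\text{almost surely.}$$

*Proof.* Put $q=\lceil n^{1/3}\rceil$. Cut along $x_i=\frac12+j/(2q)$ for $i=1,2$ and $0\le j<q$, and apply Lemma 5 to the slab $1\le x_1+x_2\le2$. Outside the slab there are $2q+1$ cells, and $f_0$ varies by at most $1/q$ on each. Inside it $f_0=1/2$. Since $2/(d+1)\le1/3$, this arrangement has $K+\Gamma\le n^{1/3+o(1)}$.

Now take any $G$-fit with $G=n^{1/3+o(1)}$. Apply Lemma 7 to $P=[\frac58,\frac34]\times[0,\frac14]$ in the coordinates $(x_1,x_2)$, with
$$\ell=n^{-3/10},\qquad\delta=\ell/21,\qquad\theta=n^{-1/5}.$$
The exceptional area is at most $n^{-1/15+o(1)}$. So for all $u\in[\frac58,\frac34]$ outside a set of measure $o(1)$, the whole segment $\{x_1=u\}$ lies within $2\theta$ of a line making angle at most $\theta$ with it. The same holds with the coordinates exchanged.

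By Lemma 8, the fitted cells cover area at most $o(1)+O(G\theta^2)=o(1)$ of the square $[\frac58,\frac34]^2$. Thus Lemma 6 applies with $\eta=1/300$. Lemma 4(a) and the Borel–Cantelli lemma finish the proof. ∎

## 4.3 A Harder Example

In low dimensions shattering is more expensive, and the directions of the lines are known less precisely. Two families no longer suffice for the argument. As in a Besicovitch set, slightly tilted lines can bunch together and reduce the area they cover by a logarithmic factor. We therefore use many families, of total width much larger than $\log n$. Each family needs a private region, met by no other, to carry its signal.

Write $\|\cdot\|_{C^\alpha}$ for the supremum norm plus the $\alpha$-Hölder seminorm.

**Lemma 9.** *Let $\kappa$ be standard. Let $0<\alpha<1/2$ if $d=2$, and $0<\alpha<1$ if $d\ge3$. There is an absolute constant $\eta>0$ for which the following holds.*

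*Fix $0\le x_0\le1/10$ and $0<r\le1/100$. Fix a Lipschitz function $f_1(x_1,x_2)$ with values in $[\frac12,\frac58]$ that equals $1/2$ for $x_1\ge x_0$. There are nonnegative Lipschitz functions $\phi_n(x_1,x_2)$, supported in $x_0\le x_1\le x_0+2r$, such that $\|\phi_n\|_{C^\alpha}\to0$ and, when $n$ observations are drawn from $f_1+\phi_n$,*
$$E\,\pi_n(\eta\text{-shattered})\to1 .$$

*Proof.* Choose $\tau<1$ with $\tau>\max(\frac12,\frac2{d+1})$ and $\alpha<(1-\tau)/\tau$. Put
$$p=n^{-\tau/2-\rho},\qquad\delta=n^{(\tau-1)/2+\rho},$$
where $\rho>0$ is so small that $4\rho\le\tau-\frac12$ and $\delta p^{-\alpha}\to0$.

*Step 1: beams and patches.* Let $R$ be the least integer with $2^R\ge\log^2n$, and put $M=5^R=n^{o(1)}$. Let $A$ consist of the integers $\sum_{i=0}^{2R-1}a_i5^i$, with $a_i\in\{0,2\}$ for even $i$ and $a_i\in\{0,\dots,4\}$ for odd $i$. Then $A\subset[0,M^2)$ has $|A|=10^R=M^{2\nu}$ elements, where $\nu=\log10/\log25$. Counting blocks of length $25^i$ shows that
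$$\text{an interval of length }L\ge1\text{ contains at most }20L^\nu\text{ elements of }A.\tag{3}$$
No two elements of $A$ differ by a nonzero square. Indeed, the exact power of $5$ dividing their difference either has odd exponent or leaves a quotient congruent to $\pm2$ modulo $5$.

Use the coordinates $z_1=M(x_1-x_0)/r$ and $z_2=M^2x_2/r$. For an integer $t\in[M,2M)$ and $a\in A$, put
$$U_{t,a}=z_2-(2tz_1-t^2+a).$$
The *beam* $(t,a)$ is the strip $|U_{t,a}|\le1/16$, and its *site* is the point $z=(t,t^2+a)$. Since $t^2-a\ge1$, beams meet the square only where $z_1>0$.

Put $\sigma=r/(32M^2)$. The *column* $t$ is the strip $|z_1-t|\le\sigma$. Divide it into *boxes* $|z_2-j|\le1/2$, with $j$ an integer. The *patch* $(t,a)$ is the intersection of beam $(t,a)$ with column $t$. It lies in the square, within $x_0<x_1<x_0+2r$, and on it $z_2$ differs from its value at the site by at most $1/8$.

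At the site of $(t,a)$, any other beam has $U_{t',a'}=(t-t')^2+a-a'$, which is a nonzero integer. Throughout the box of that site, therefore, $|U_{t',a'}|\ge\frac12-4M\sigma>\frac1{16}$. So the box of a site meets no beam except its own.

*Step 2: the function.* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. On patch $(t,a)$ put $u=rU_{t,a}/M^2$, so that $u=x_2-(2t/M)x_1+\text{const}$, and define
$$\phi_n=\delta\,\chi\Bigl(\frac{z_1-t}\sigma\Bigr)\,\chi(16U_{t,a})\,\Bigl(2+\sin\frac{2\pi u}p\Bigr).$$
Put $\phi_n=0$ off the patches. This function is bounded by $3\delta$ and has Lipschitz constant $O(\delta/p)$. Hence $\|\phi_n\|_{C^\alpha}=O(\delta p^{-\alpha})\to0$. Let $f_0=f_1+\phi_n$.

*Step 3: a cheap arrangement.* Apply Lemma 5 to two collections of slabs. The first consists of the vertical slabs that make up $\{z_1\ge0\}$ with the columns removed. The second has one slab for each box $(t,j)$ that meets the square and is not centered at a site, namely
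$$\Bigl|z_2-j-\frac{z_1-t}{8\sigma}\Bigr|\le\frac58 .$$
This slab contains the box. Within column $t$ it satisfies $|z_2-j|\le3/4$, so it misses the patches there. Within the square it satisfies $|z_1-t|\le8\sigma(M^2/r+2)\le1/2$, so it misses the other columns and the region $z_1<0$.

Thus $f_0=1/2$ on all the slabs. There are $n^{o(1)}$ of them, so they contribute at most $n^{2/(d+1)+o(1)}$ to $K+\Gamma$. What they leave uncovered lies in $\{x_1<x_0\}$ or in the boxes of sites.

Add a grid of mesh $n^{-1/4}$ in $(x_1,x_2)$. In each beam add the two edges, and lines parallel to them at $u$-spacing $s=n^{1/4-\tau}$. This adds at most $n^{\tau+o(1)}$ hyperplanes. Only the grid cuts $\{x_1<x_0\}$, giving $O(n^{1/2})$ cells. The uncovered part of the box of a site is cut by $O(1/s)$ parallel lines from its own beam, and by $O(n^{1/4})$ grid lines and slab boundaries. It therefore meets $O(n^{1/4}/s+n^{1/2})=O(n^\tau)$ cells.

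On every such cell $f_0$ varies by $O(n^{-1/4}+\delta s/p)$, and $n(\delta s/p)^2=n^{1/2+4\rho}\le n^\tau$. Altogether, $K+\Gamma\le n^{\tau+o(1)}$.

*Step 4: lines that every fit contains.* Take any $G$-fit with $G=n^{\tau+o(1)}$. The *core* of a patch is the part where $|z_1-t|\le\sigma/2$ and $|U_{t,a}|\le1/32$. In the coordinates $(u,x_1)$ it is a rectangle of $u$-width $w=r/(16M^2)$ and area $n^{-o(1)}$.

Apply Lemma 7 to the core, with $\ell=3p$, $\theta=n^{-\rho}$, and $\delta/2$ in place of $\delta$. The exceptional area is at most $n^{-\rho+o(1)}$, so for large $n$ at least half of every core is good. On some vertical segment across the core, the good points then have length at least $w/2$. Among them choose $m=\lceil w/(16\ell)\rceil$ points that are $4\ell$ apart.

This gives $m$ lines of the arrangement for each beam. Their slopes are within $\theta$ of $2t/M$, and they cross a common vertical line at heights at least $2\ell$ apart. Around each line form the *tube* of vertical width $\ell$ over the interval $\frac1{10}\le x_1-x_0\le\frac15$. For large $n$ each tube lies in its beam and in the unit square. The total width of the tubes is
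$$W=M|A|m\ell\ge r2^R/256\ge r(\log n)^2/256 .$$
Let $F_t$ be $W^{-1}$ times the sum of the indicators of the tubes with index $t$, and put $F=\sum_tF_t$. Then $\int F=1/10$.

*Step 5: the tubes cross on a large set.* Two tubes whose slopes differ by $\Delta$ overlap in area at most $\ell^2/\Delta$.

Distinct beams with the same $t$ are disjoint. Within one beam, order the lines by their heights on the common vertical line. If two tubes $j$ places apart meet, then $\Delta\ge(2j-1)\ell\ge j\ell$, so their overlap is at most $\ell/j$. There are $W/\ell$ tubes in all. Hence
$$\sum_t\int F_t^2=O\Bigl(\frac{\log n}W\Bigr)\to0 .\tag{4}$$

Now let $|t-t'|=j\ge1$, so that $\Delta\ge j/M$. If tubes from beams $(t,a)$ and $(t',a')$ meet, then for some $z_1\in[\frac M{10r},\frac M{5r}]$,
$$|(t-t')(2z_1-t-t')+a-a'|\le1/8 .$$
This forces $jM/(10r)\le|a-a'|\le jM/r$. The first inequality gives $j\le10rM$. By (3), the second leaves $O\bigl(|A|(j/(rM))^\nu\bigr)$ choices of $a'$ for a given $a$. So the total overlap of one tube with the tubes of all other indices is at most an absolute constant times
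$$\sum_{j\le10rM}m|A|\Bigl(\frac j{rM}\Bigr)^\nu\frac{\ell^2M}j=W\ell\sum_{j\le10rM}\frac1j\Bigl(\frac j{rM}\Bigr)^\nu\le\frac{10^\nu}\nu\,W\ell .$$
With (4), this bounds $\int F^2$ by an absolute constant for large $n$.

Let $\Sigma$ be the set where at least two of the $F_t$ are positive. Off $\Sigma$ we have $F^2=\sum_tF_t^2$, so (4) gives $\int_\Sigma F=\frac1{10}-o(1)$. By Cauchy–Schwarz, $|\Sigma|\ge5\eta$ for an absolute constant $\eta>0$.

The directions of beams with different indices make angles of at least $1/(9M)$. Applying Lemma 8 to each pair of indices shows that the fitted cells cover area $O(GM^4\ell^2)=n^{-2\rho+o(1)}$ of $\Sigma$. At least $4\eta$ is left uncovered, and Lemma 6 completes the proof. ∎

# 5. Consistency

## 5.1 The Basic Criterion

Both positive results rest on a bracketing argument of the kind used in [1, 2]. Call an arrangement *$\xi$-coarse* if $K\le\xi n/\log n$ and its cells of volume less than $1/(\xi n)$ have total volume at most $\xi$.

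**Lemma 10.** *Let $\kappa$ have infinite support. For every $f_0$ and $a>0$, $e^{an}D_n\to\infty$ almost surely. If also $\pi_n(\xi\text{-coarse})\to1$ almost surely for every $\xi>0$, then the posterior is consistent at $f_0$.*

*Proof.* Average $f_0$ over a fine dyadic grid and truncate the result to $[b,1-b]$. For small $b$ and then small mesh, this gives a step function $g$ whose Kullback–Leibler divergence from the truth is arbitrarily small. Pad the grid to a size in the support of $\kappa$. Perturbing the hyperplanes and values shows that, with positive prior probability, $f$ takes values in $[b/2,1-b/2]$ and is as close to $g$ in $L^1$ as we please. So every Kullback–Leibler neighborhood has positive prior mass. The first assertion follows from the strong law and Fatou's lemma, as in [13].

Now let $f$ be constant on the cells of a $\xi$-coarse $\mathcal A$, with $\|f-f_0\|_1\ge\epsilon$. Remove the margins from the cells of $\mathcal A^*$, and keep the pieces of volume at least $1/(2\xi n)$. There are at most $2\xi n$ such pieces, $f$ is constant on each, and for large $n$ they cover volume at least $1-2\xi$.

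Let $u(x,y)$ be $\tilde f(x,y)$ rounded up to a multiple of $\xi$ on these pieces, and $1$ elsewhere. Then $u\ge\tilde f$ and $\int(u-\tilde f)\le4\xi$. At most $\exp(B\xi n\log(1/\xi))$ functions $u$ arise in this way. For small $\xi$, each satisfies
$$\int\sqrt{u\tilde f_0}\le\int\sqrt{\tilde f\tilde f_0}+2\sqrt\xi\le1-\epsilon^2/2+2\sqrt\xi\le1-\epsilon^2/4 .$$
By Markov's inequality, $\prod_i(u/\tilde f_0)(X_i,Y_i)$ exceeds $e^{-n\epsilon^2/4}$ with probability at most $e^{-n\epsilon^2/8}$. For small $\xi$ the union bound is summable in $n$. So almost surely, for large $n$, all these $f$ have likelihood ratio at most $e^{-n\epsilon^2/4}$. By the first assertion their posterior mass tends to zero. ∎

## 5.2 The Smoothness Threshold

**Theorem 2.** *Let $\kappa$ be standard.*

*(a) If $d=2$ and $1/2<\alpha\le1$, the posterior is consistent at every $\alpha$-Hölder function $f_0:\Omega\to(0,1)$.*

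*(b) If $d=2$ and $0<\alpha<1/2$, or if $d\ge3$ and $0<\alpha<1$, the posterior escapes from some $\alpha$-Hölder function $f_0:\Omega\to[\frac12,\frac58]$.*

*Proof.* (a) A $q\times q$ grid has $\Gamma=O(q^2+nq^{-2\alpha})$. Optimizing $q$, we may apply Lemma 3(b) with $\tau=1/(1+\alpha)<2/3$.

Suppose that $K+\Gamma\le G=n^{\tau+o(1)}$. The fitted cells smaller than $1/(\xi n)$ have total area at most $G/(\xi n)\to0$. There are at most $(K+1)^2$ cells, so by Cauchy–Schwarz the abandoned ones have total area at most
$$(K+1)\sqrt V/n=O(G^{3/2}/n)\to0 .$$
The arrangement is thus $\xi$-coarse for large $n$. Apply the Borel–Cantelli lemma and Lemma 10.

(b) Start with $f^{(0)}\equiv1/2$ and $n_0=1$, and put $r_j=2^{-j}/100$. At stage $j\ge1$ apply Lemma 9 with $f_1=f^{(j-1)}$, $r=r_j$ and $x_0=2\sum_{1\le i<j}r_i$. Choose $n_j>n_{j-1}$ so large that $f^{(j)}=f^{(j-1)}+\phi_{n_j}$ satisfies
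$$\|f^{(j)}-f^{(j-1)}\|_{C^\alpha}\le\frac{2^{-j}}{8n_{j-1}},\qquad E_{f^{(j)}}\,\pi_{n_j}(\eta\text{-shattered})\ge1-2^{-j}.$$
The limit $f_0$ is $\alpha$-Hölder, takes values in $[\frac12,\frac58]$, and has $\|f_0-f^{(j)}\|_\infty\le2^{-j}/n_j$. The laws of $n_j$ observations under $f_0$ and $f^{(j)}$ are therefore within $2^{-j}$ in total variation. Hence $E_{f_0}\pi_{n_j}(\eta\text{-shattered})\to1$, and Lemma 4(a) applies. ∎

## 5.3 The Tail Threshold

Let $Q=\{x\in\Omega:x_1,x_2\ge1/2\}$, and now put $\eta=2^{-d-1}$. The last lemma assumes no regularity of $\kappa$.

**Lemma 11.** *Suppose (T) fails, and let $0<\delta<1/4$. Let $f_1$ be a step function on a dyadic grid, with values in $[\delta,1-2\delta]$, that equals $1/2$ on $Q$. Along some sequence $n\to\infty$ there are step functions $f_2$, depending on $n$, with $f_1\le f_2\le f_1+\delta$ and $f_2=1/2$ on $Q$, such that*
$$E_{f_2}\,\pi_n(\eta\text{-shattered})\to1 .$$

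*Proof. Step 1: the scales.* Put $\psi(k)=k+\log(1/\kappa(k))$, which may be infinite. Since (T) fails, $\liminf\psi(k)/k^d=0$. Let $r$ be the least integer with $\liminf\psi(k)/k^r=0$. Then $2\le r\le d$ and $\psi(k)\ge ck^{r-1}$.

Let $k_0\to\infty$ with $\psi(k_0)/k_0^r\to0$, and let $k$ minimize $\psi(j)/\sqrt j$ over $j\ge k_0$. Then
$$\psi(k)=o(k^r),\qquad\psi(j)\ge\psi(k)\sqrt{j/k}\quad\text{for all }j\ge k.\tag{5}$$
Define
$$T_0=\psi(k)+k^{r-1}\log k,\qquad n=\bigl\lceil\sqrt{T_0k^r}\,\bigr\rceil,\qquad\lambda=\frac{T_0}{\psi(k)},\qquad\rho=\sqrt{T_0/n}.$$
Then $k^{3/2}\le n=o(k^r)$, $n^2/k^r=O(T_0)$, $\lambda=O(\log k)$ and $\rho\to0$. Moreover
$$\lambda^2\rho\to0 .\tag{6}$$
This is clear when $\lambda\le2$. When $\lambda>2$ we have $T_0\le2k^{r-1}\log k$, so $\rho^4\le2(\log k)/k$.

*Step 2: the function and a cheap arrangement.* Put $q=\lfloor k/(2r)\rfloor$, $h=1/(2q)$ and $y_j=\frac12+jh$. For $i\le r$ let
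$$\Omega_i=\{x\in\Omega: x_i>\tfrac12,\ x_l<\tfrac12\text{ for all }l\ne i\}.$$
These sets are disjoint from each other and from $Q$. Obtain $f_2$ from $f_1$ by adding $\delta$ at the points of $\Omega_i$ with $y_j<x_i\le y_{j+1}$ for some odd $j$. Take $f_2$ as the truth.

Let $\mathcal A_0$ consist of the grid of $f_1$, including the hyperplanes $x_l=1/2$, together with $x_i=y_j$ for $i\le r$ and $0\le j<q$. For large $k$ it has at most $k$ hyperplanes, and $f_2$ is almost everywhere constant on each cell. There are $O(k^{r-1})$ cells outside $Q_r=\{x_1,\dots,x_r\ge1/2\}$. The cells in $Q_r$ have volume at most $h^r=o(1/n)$. They are abandoned, at total cost at most $n^2h^r=O(T_0)$. So Lemma 1 applies with $T=O(T_0)$.

*Step 3: discarding large arrangements.* Put $k^*=\lceil L\lambda^2k\rceil$ for a constant $L\ge1$. Eventually $B_\eta n^{1/d}\le k^*\le n$. By (5), $\psi(j)\ge\sqrt L\,T_0$ for $j>k^*$. By Lemma 4(c), with $c\le1$, the unshattered arrangements with $K>k^*$ have prior mass at most
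$$\sum_{j>k^*}\kappa(j)e^{-cj}\le\sum_{j>k^*}e^{-c\psi(j)}\le e^{-c\sqrt L\,T_0/2}\sum_{j\ge1}e^{-cj/2}.$$
For large $L$ this is at most $e^{-B_0T}$. By Lemma 3(a), it now suffices to show that every arrangement with $K\le k^*$ and $\Gamma=O(\lambda^2T_0)$ is shattered. By (6), such arrangements satisfy, uniformly,
$$Kh\rho=o(1),\qquad\Gamma/n=o(\rho).\tag{7}$$

*Step 4: most jumps are followed by a hyperplane.* Fix $i\le r$. For $1\le j<q$ consider the layer $\{x\in\Omega_i:y_j-\rho h<x_i<y_j\}$, of volume $2^{1-d}\rho h$. The *partner* of a point in a layer is obtained by increasing $x_i$ by $\rho h$.

Discard the $O(1)$ layers for which $y_j$ is within $\rho h$ of a grid point of $f_1$. In the others, $f_2$ differs by $\delta$ at a point and its partner. By (2) and (7), the points that share a cell with their partners have volume at most $2\Gamma/(n\delta^2)=o(\rho)$.

A hyperplane that separates partners is a graph $x_i=H(x')$ over the other coordinates. Call it *steep* if some coefficient $m$ of $H$ has $|m|>h$. It can separate a point of layer $j$ from its partner only where $|H-y_j|\le\rho h$. As the coordinate with coefficient $m$ runs through $(0,\frac12)$, this happens for at most $|m|/(2h)+2$ values of $j$, each on a set of length at most $2\rho h/|m|$. The total length is at most $5\rho$. So the points separated by steep hyperplanes have volume at most $5K\rho^2h=o(\rho)$.

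Consequently all but $o(q)$ layers contain a point separated from its partner by a hyperplane that is not steep. For layer $j$, such a hyperplane satisfies $|H-y_j|\le dh$ throughout the cube. Thus, except for a set of $x_i\in[\frac12,1]$ of measure $o(1)$, a point $x$ lies between two such hyperplanes at distance $O(h)$. Its cell then has extent $O(h)$ in coordinate $i$.

This holds for each $i\le r$. So all but volume $o(1)$ of $Q_r$ lies in cells of volume $O(h^r)=o(1/n)$. Since $|Q_r|\ge2\eta$, the arrangement is $\eta$-shattered for large $n$. ∎

Let $\mathcal F$ be the set of continuous functions $\Omega\to[0,1]$ that equal $1/2$ on $Q$. It is a complete metric space under the supremum norm.

**Theorem 3.** *Let $d\ge2$ and let $\kappa$ have infinite support.*

*(a) If (T) holds, the posterior is consistent at every measurable $f_0:\Omega\to[0,1]$.*

*(b) If (T) fails, the posterior escapes from every $f_0$ in a dense $G_\delta$ subset of $\mathcal F$.*

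*Proof.* (a) An arrangement with $(K+1)^d\le\xi^2n$ is $\xi$-coarse for large $n$. By (T), the other arrangements have prior mass at most $e^{-an}$ for some $a>0$. By Markov's inequality and the Borel–Cantelli lemma, the integral of $Z$ over them is eventually at most $e^{-an/2}$. Apply both assertions of Lemma 10.

(b) Let $\mathcal U_j$ consist of the $f_0\in\mathcal F$ such that $E_{f_0}\pi_n(\eta\text{-shattered})>1-1/j$ for some $n\ge j$. This set is open, because the law of $n$ observations depends continuously on $f_0$ in total variation.

To see that it is dense, take $f\in\mathcal F$ and a small $\delta>0$. Choose $f_1$ as in Lemma 11 with $\|f_1-f\|_\infty\le3\delta$, and let $n$ and $f_2$ be far along the sequence that the lemma provides. Let $\chi:\Omega\to[0,1]$ be continuous, vanish near the discontinuities of $f_2$, and equal $1$ outside a set of volume $n^{-2}$.

Then $f_3=(1-\chi)f+\chi f_2$ belongs to $\mathcal F$ and is within $4\delta$ of $f$. The laws of $n$ observations under $f_2$ and $f_3$ are within $1/n$ in total variation. So $f_3\in\mathcal U_j$ when $n$ is large.

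By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$. By Lemma 4(a), the posterior escapes from each of its members. ∎

**Remark.** Since regression functions are bounded, all three theorems hold with any $L^p$ norm, $1\le p<\infty$, in place of the $L^1$ norm.

# 6. Discussion of the Consistency Results

Chapter 6 of [2] weighs Poisson priors, geometric priors, a compromise between them, and the heavier choice $\kappa(k)=1/(k(k+1))$. In one dimension, all are consistent in probability at every $f_0\not\equiv1/2$, by [3]. For $d\ge2$ all violate (T), and each fails at nonconstant continuous functions. So does $\kappa(k)\propto\exp(-k^d/\log k)$, $k\ge2$.

Condition (T) amounts to an exponential penalty on the number of cells that $K$ hyperplanes can create. The marginal likelihood does not always supply this penalty itself. On a region of fair coins, the cost of further cells first rises and then falls.

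The results have several limits. Every counterexample equals $1/2$ on a set of positive volume. Empty cells have posterior mean $1/2$, so nothing here shows that the posterior mean or the resulting classifier is inconsistent. The failures in Theorems 2 and 3 are proved along subsequences of sample sizes, while Theorem 1 holds along the full sequence. Finally, Theorem 2 leaves open the exponent $\alpha=1/2$ in the plane, and Lipschitz or smoother functions when $d\ge3$.
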